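# On the Stopping Time of Simulation with Probability One Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burnetas and Katehakis evaluate a policy of a Markovian Decision Process by simulation, and stop when error bounds valid on every sample path fall below $\epsilon$. We determine how many cycles this takes. For almost every transition matrix on $n$ states, the exponent of $1/\epsilon$ is $2/3$ if $n=2$, is random and uniform on $[1,2]$ if $n=3$, and is $2$ if $n\ge4$. In the last case stopping removes exactly two degrees of freedom from the estimation error. For positive matrices we also decide when the running time stays bounded as $\epsilon\to0$. The criterion is the divergence of a Diophantine series.

**1. Introduction.** Suppose that the error of a simulation can be bounded, with certainty, from its own output. Burnetas and Katehakis [4] showed that this is so for regenerative estimates of average and differential rewards: it suffices to substitute the estimates into the policy evaluation equations. They based on these bounds a policy improvement algorithm $A(\epsilon)$, and proved that it stops almost surely.

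In this paper we ask when such a procedure stops, and whether the tolerance $\epsilon$ is needed at all. One expects the Monte Carlo answer, a constant times $\epsilon^{-2}$ cycles. However, a bound that holds on every path also recognizes an estimate that is accurate by accident, and this changes the answer.

To be specific, let $\tau_\epsilon$ be the number of cycles used. Suppose that the transition matrix is positive, with $n$ states, and that the rewards are not constant. If the estimated differential rewards are ever exactly right, then $\tau_\epsilon$ stays bounded as $\epsilon\to0$. Conditionally on the opposite event, which has probability one for almost every matrix, we prove the following.

- If $n\ge4$, then $\epsilon^2\tau_\epsilon$ has an explicit nondegenerate limit law. The squared standardized error at stopping is asymptotically $\chi^2_{n-3}$, whereas for a fixed sample size it is $\chi^2_{n-1}$. A version of this holds for every irreducible chain (Theorem 3.2).
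- If $n=3$, then $\log\tau_\epsilon/\log(1/\epsilon)$ converges in law to the uniform distribution on $[1,2]$ (Theorem 3.3).
- If $n=2$, the same ratio converges in probability to $2/3$, for almost every matrix (Theorem 5.3).

Moreover, $\sup_\epsilon\tau_\epsilon$ is almost surely finite if and only if $n=2$, $p_{01}+p_{10}$ is rational, and

$$\sum_{N\ge1}\frac1{N^2}\log\frac1{\|N\pi(1)\|}=\infty \tag{1.1}$$

(Theorems 4.3 and 5.1). Here $\pi$ is the stationary distribution and $\|\cdot\|$ is the distance to the nearest integer.

Section 2 recalls the estimates and the bounds. Section 3 derives the limit laws, given two separation properties which exclude very early stopping. These are established in section 4. Section 5 treats two states.

The proofs rest on the following observation. The estimate is exact when a random walk, the sum of the cycle statistics, lies on a certain cone defined by quadratic equations. After many more than $1/\epsilon$ cycles the cone may be replaced by its tangent space and the walk by a Brownian motion. Before that time, what matters is how the cone passes among the lattice points. Linearization then gives wrong answers. For example, with three states and rational data the linearized error vanishes infinitely often, but the true error does not.

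For stopping rules based on confidence intervals, $\epsilon^2\tau_\epsilon$ tends to a constant; see Chow and Robbins [5] and Glynn and Whitt [10]. Hjort and Fenstad [12] found the limit law of the *last* time that an estimator is more than $\epsilon$ from its target, which has order $\epsilon^{-2}$ in every dimension. Cooper, Henderson and Lewis [7] give conditions on run lengths for the convergence of simulated policy iteration. The role of dimension two goes back to Pólya [15], Dvoretzky and Erdős [8] and Spitzer [17]. The Brownian facts that we use on last exits and time inversion are classical [6, 9, 14]. The series (1.1) is a variant of that of Brjuno [3]; its continued fraction form appears in work of Petrykiewicz [13] on Fourier series. We know of no earlier analysis of $\tau_\epsilon$ beyond its finiteness.

**2. The Model-Background.** Fix a deterministic stationary policy $f$ of a finite Markovian Decision Process. Let $P$ be its transition matrix on $S=\{0,\dots,n-1\}$, $n\ge2$, assumed irreducible, and let $r$ be its reward vector. The average reward $g$ and the differential rewards $h$ satisfy

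$$g+h=r+Ph,\qquad h(0)=0. \tag{2.1}$$

Let $m(x)$ be the expected first passage time from $x$ to $0$.

A cycle is a path from $0$ to the next visit to $0$. Let $I(x)$ indicate that the cycle visits $x$. Let $T(x)$ and $W(x)$ be the time and the reward from the first visit to $x$ until the end of the cycle, both zero if $I(x)=0$. Successive cycles give independent copies $V_1,V_2,\dots$ of $V=(I,T,W)\in\mathbb R^{3n}$. This vector takes countably many values and has a finite exponential moment. Let $\mu=EV$, and let a bar denote the average over $k$ cycles. The estimates of [4] are

$$\hat g_k=\frac{\overline W_k(0)}{\overline T_k(0)},\qquad \hat h_k(x)=\frac{\overline W_k(x)-\hat g_k\overline T_k(x)}{\overline I_k(x)}. \tag{2.2}$$

No test is made until every state has been visited. The error $\delta_k=\hat h_k-h$ lies in $\mathcal H=\{u\in\mathbb R^S:u(0)=0\}$. Put

$$\omega(u)=\max(u-Pu)-\min(u-Pu).$$

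The number $\omega(\delta_k)$ is observable, since it is the span of the residual of (2.1) at $\hat g_k,\hat h_k$.

Lemmas 4.4 and 4.5 of [4] place $g$ in an interval of length $\omega(\delta_k)$, and give $|\delta_k(x)|\le\omega(\delta_k)U_k(x)$. Here $U_k(x)\in[m(x),\infty]$ is a function of $\overline V_k$ which tends to $m(x)$ as $\overline V_k\to\mu$. We set $0\cdot\infty=0$.

For a state-action pair $(x,a)$ let $\Delta=p_x(f)-p_x(a)$ be the difference of the transition rows. The test quantity is $\phi(x,a)=r(x,f(x))-r(x,a)+\Delta h$, and its lower bound in [4] equals

$$L_k(x,a)=\phi(x,a)+\Delta\delta_k-\omega(\delta_k)\sum_{y\ne0}|\Delta_y|U_k(y). \tag{2.3}$$

Call $(x,a)$ a *tie* if $\phi(x,a)=0$ and $\Delta\neq0$. We study

$$\tau_\epsilon=\min\{k:D_k<\epsilon\}$$

for any of the following choices of $D_k$.

(a) $D_k=\omega(\delta_k)$. Then $\tau_\epsilon$ is the time needed to certify $g$ within $\epsilon$.

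(b) $D_k=\omega(\delta_k)\max_{x\ne0}U_k(x)$. This does the same for $h$.

(c) $D_k=\max\{0,-\min_{x,a}L_k(x,a)\}$, where $f$ is optimal and has a tie. Then $\tau_\epsilon$ is the length of the iteration of $A(\epsilon)$ at $f$.

Case (c) is the only one in which an iteration of $A(\epsilon)$ can grow without bound as $\epsilon\to0$. If $f$ is not optimal, or has no tie, the bounds eventually settle the signs that the algorithm needs.

**Lemma 2.1** *In each of the three cases the following properties hold.*

($\mathbf P_1$) *$D_k=0$ if and only if $\delta_k=0$.*

($\mathbf P_2$) *$D_k=(1+o(1))\Gamma(\delta_k)$ as $\overline V_k\to\mu$, where $\Gamma$ is convex, positively homogeneous, and positive on $\mathcal H\setminus\{0\}$.*

**Proof.** For $y\ne0$ let $G(y,z)$ be the expected number of visits to $z$ before reaching $0$ from $y$. Since $\pi(u-Pu)=0$, every $u\in\mathcal H$ satisfies

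$$u(y)=\sum_z\big(G(y,z)-m(y)\pi(z)\big)(u-Pu)(z).$$

The probability vectors $G(y,\cdot)/m(y)$ and $\pi$ both charge $y$, so their total variation distance is less than one. Hence there is $\kappa<1$ with

$$|u(y)|\le\kappa\, m(y)\,\omega(u). \tag{2.4}$$

Thus $\omega$ is a norm on $\mathcal H$, which settles (a) and (b). For (c) take

$$\Gamma(u)=\max_{\text{ties}}\Big\{\omega(u)\sum_{y\ne0}|\Delta_y|m(y)-\Delta u\Big\}.$$

By (2.4), $\Gamma(u)>0$ for $u\ne0$. By (2.3), $D_k\ge\Gamma(\delta_k)$, and $D_k=0$ when $\delta_k=0$. Finally, pairs that are not ties have $L_k\ge0$ when $\overline V_k$ is near $\mu$, and $U_k\to m$. □

Let $\mathcal E$ be the event that $\delta_k=0$ for some $k$. By $\mathrm P_1$,

$$\mathcal E=\{\sup_{\epsilon>0}\tau_\epsilon<\infty\}. \tag{2.5}$$

We next write the error as a function of $\overline V_k$. Regard $I_x,T_x,W_x$ as coordinates on $\mathbb R^{3n}$, and define the linear forms

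$$Z_x=W_x-gT_x-h(x)I_x,\qquad x\in S.$$

Along a cycle $X_0,X_1,\dots$ put $R_t=\{X_0,\dots,X_t\}$. Then (2.1) gives

$$Z_x(V)=\sum_{t<T(0)}\big(h(X_{t+1})-Ph(X_t)\big)1\{x\in R_t\}. \tag{2.6}$$

This is a stopped martingale, so $Z(\mu)=0$. By (2.2), $\delta_k=F(\overline V_k)$, where

$$F_x=\frac{Z_xT_0-Z_0T_x}{I_xT_0}. \tag{2.7}$$

Let $J$ be the derivative of $F$ at $\mu$. From (2.7), $Jv=0$ if and only if $Z(v)$ is a multiple of the positive vector $T(\mu)$. Let $\Sigma$ be the covariance matrix of $JV$, and let

$$d=\operatorname{rank}\Sigma .$$

We write $|u|_\Sigma^2=u^\top\Sigma^{+}u$, where $\Sigma^+$ is the pseudoinverse. The central limit theorem gives $k|\delta_k|_\Sigma^2\Rightarrow\chi^2_d$.

The next assumption is in force only where stated.

**Assumption 2.2** All entries of $P$ are positive, and $r$ is not constant.

**Lemma 2.3** *Under Assumption 2.2, $Z(V)$ has a nonsingular covariance matrix, and $d=n-1$.*

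**Proof.** Since $r$ is not constant, neither is $h$. So the variance $\sigma^2(y)$ of $h$ under row $y$ of $P$ is positive for every $y$. By (2.6),

$$\operatorname{Var}\sum_xc_xZ_x(V)=E\sum_{t<T(0)}\sigma^2(X_t)\Big(\sum_{x\in R_t}c_x\Big)^2 .$$

The sets $\{0\}$ and $\{0,x\}$ all occur as $R_t$, so this vanishes only for $c=0$. The description of $\ker J$ now gives $d=n-1$. □

**Remark 2.4** For fixed nonconstant $r$, $\Pr(\mathcal E)=0$ for almost every $P$. Indeed, $\hat h_k$ lies in a countable set that does not depend on $P$, and each equation $h=u$ confines $P$ to a proper affine subset of the stochastic matrices.

Below, $c$ and $C$ denote positive constants which may depend on the model and may change from line to line.

**3. The Stopping Time.** In this section we take for granted two separation properties. They are proved in Theorem 4.3.

($\mathbf S_1$) If $d\ge3$, then almost surely $|\delta_k|>k^{-9/10}$ for all large $k$.

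($\mathbf S_2$) If Assumption 2.2 holds and $n=3$, then for every $\gamma>0$, almost surely $|\delta_k|>k^{-1-\gamma}$ for all large $k$.

When $\Pr(\mathcal E)<1$, let $\Pr^*$ denote probability conditional on $\mathcal E^c$. For $0<\gamma<1$ put

$$\tau_\epsilon'=\min\{k\ge\epsilon^{-1-\gamma}:D_k<\epsilon\}.$$

**Lemma 3.1** *On a suitable probability space there is a Brownian motion $\beta$, with $\beta(0)=0$ and covariance $\Sigma$, for which the following hold.*

1. *Almost surely, $\delta_k=\beta(1/t)+O(k^{-1}\log k)$ as $k\to\infty$, uniformly in $t\in[k-1,k]$.*

2. *Let $\sigma_\epsilon(a)=\inf\{t\ge\epsilon^{-1-\gamma}:\Gamma(\beta(1/t))\le a\epsilon\}$ and $0<\theta<1$. Almost surely, for all small $\epsilon$,*
$$\sigma_\epsilon(1+\theta)\le\tau'_\epsilon\le\sigma_\epsilon(1-\theta)+1. \tag{3.1}$$

3. *The total variation distance between the laws of $\beta|_{[0,s]}$ under $\Pr$ and under $\Pr^*$ tends to zero as $s\to0$.*

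**Proof.** By Zaitsev's theorem [18], partial sums of i.i.d. centered vectors with a finite exponential moment can be coupled with a Brownian motion $B$ of the same covariance, with almost sure error $O(\log k)$. Apply this to the vectors $JV_j$. Taylor's formula and the law of the iterated logarithm give

$$\delta_k=J\overline V_k+O(|\overline V_k-\mu|^2)=B(k)/k+O(k^{-1}\log k).$$

The oscillation of $B$ on $[k-1,k]$ is $O(\log k)$, and $\beta(s)=sB(1/s)$ is again a Brownian motion. This proves part 1.

For $k\ge\epsilon^{-1-\gamma}$ the error in part 1 is $o(\epsilon)$, so part 2 follows from $\mathrm P_2$.

By Blumenthal's zero-one law and reverse martingale convergence, $\Pr(\mathcal E^c\mid\beta|_{[0,s]})\to\Pr(\mathcal E^c)$ in $L^1$. This gives part 3. □

Let $\mathcal K$ be the convex body $\{\Gamma\le1\}$ in the range of $\Sigma$. If $d\ge3$, let $Y$ be the position of $\beta$ at its last visit to $\mathcal K$.

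**Theorem 3.2** *Let $P$ be any irreducible matrix, and let $\epsilon\to0$.*

1. *If $d\le2$, then $\epsilon^2E\tau_\epsilon\to0$.*

2. *If $d\ge3$, then $\epsilon^2E\tau_\epsilon\to\Pr(\mathcal E^c)\,(d-2)\,E|Y|_\Sigma^{-2}$. If also $\Pr(\mathcal E)<1$, then under $\Pr^*$*
$$\big(\epsilon^2\tau_\epsilon,\ \delta_{\tau_\epsilon}/\epsilon\big)\Rightarrow\big(Q/|Y|_\Sigma^2,\ Y\big), \tag{3.2}$$
*where $Q$ has the $\chi^2_{d-2}$ law and is independent of $Y$. In particular, whatever $\Gamma$ is,*
$$\tau_\epsilon\,|\delta_{\tau_\epsilon}|_\Sigma^2\Rightarrow\chi^2_{d-2}.$$

**Proof.** By $\mathrm P_2$ and the exponential moment, for small $\epsilon$,

$$\Pr(\tau_\epsilon>k)\le\Pr(|\overline V_k-\mu|\ge c\epsilon)\le Ce^{-c\epsilon^2k}.$$

So $\epsilon^2\tau_\epsilon$ is uniformly integrable. It tends to zero on $\mathcal E$, by (2.5). It therefore suffices to prove convergence in law. Take $\gamma=1/10$.

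*Case 1.* Let $d\le2$ and $a>0$. By scaling, $\Pr(\sigma_\epsilon(1/2)\le a\epsilon^{-2})$ is the probability that $\beta$ visits $\mathcal K/2$ during $[1/a,\epsilon^{-9/10}]$. By recurrence this tends to one. Since $\tau_\epsilon\le\tau_\epsilon'$, (3.1) shows that $\epsilon^2\tau_\epsilon\to0$ in probability.

*Case 2.* Let $d\ge3$. On $\mathcal E^c$, properties $\mathrm P_1$, $\mathrm P_2$ and $\mathrm S_1$ give $\tau_\epsilon\ge c\epsilon^{-10/9}$ for small $\epsilon$. Hence eventually $\tau_\epsilon=\tau'_\epsilon$.

Put $\Lambda(a)=\sup\{s:\Gamma(\beta(s))\le a\}$. This is positive, finite, increasing in $a$, and distributed as $a^2\Lambda(1)$. It is therefore almost surely continuous at $a=1$. With probability tending to one, $\Lambda(2\epsilon)<\epsilon^{11/10}$, and then $\sigma_\epsilon(1\pm\theta)=1/\Lambda((1\pm\theta)\epsilon)$.

Let $\theta\to0$ in (3.1), and use scaling, continuity of Brownian paths, and part 1 of Lemma 3.1. We obtain, in $\Pr^*$-probability,

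$$\epsilon^{-2}\big(1/\tau_\epsilon-\Lambda(\epsilon)\big)\to0,\qquad \epsilon^{-1}\big(\delta_{\tau_\epsilon}-\beta(\Lambda(\epsilon))\big)\to0 .$$

Outside an event of vanishing probability, $\Lambda(\epsilon)$ and $\beta(\Lambda(\epsilon))$ agree with functions of $\beta|_{[0,\epsilon]}$. By part 3 of Lemma 3.1, the left side of (3.2) converges in law to $(1/\Lambda(1),Y)$.

The last exit formula ([6]; [16], Chapter 3) states that, for a finite measure $\rho$ on the boundary of $\mathcal K$,

$$\Pr(\Lambda(1)\in ds,\ Y\in dy)=(2\pi s)^{-d/2}e^{-|y|_\Sigma^2/2s}\,ds\,\rho(dy).$$

The substitution $w=|y|_\Sigma^2/s$ turns the right side into a constant times

$$w^{d/2-2}e^{-w/2}\,dw\cdot|y|_\Sigma^{2-d}\rho(dy).$$

So $Q=|Y|_\Sigma^2/\Lambda(1)$ is $\chi^2_{d-2}$ and independent of $Y$. □

In the next theorem $\Pr^*$ is well defined, by Theorem 4.3.

**Theorem 3.3** *If Assumption 2.2 holds and $n=3$, then*

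$$\lim_{\epsilon\to0}{\Pr}^*(\tau_\epsilon\le\epsilon^{-\alpha})=\alpha-1,\qquad1<\alpha<2 .$$

**Proof.** Here $d=2$. For a bounded neighborhood $\mathcal O$ of the origin and $0<a<b$, planar Brownian motion satisfies (see [17])

$$\Pr\big(\beta\text{ visits }\mathcal O\text{ during }[\epsilon^{-a},\epsilon^{-b}]\big)\to1-a/b. \tag{3.3}$$

Fix $\gamma<\min\{1/5,\alpha-1\}$ and consider three ranges of $k$.

*Range 1:* $k\le\epsilon^{-1+\gamma}$. Here $\epsilon\le k^{-1/(1-\gamma)}=o(k^{-1-\gamma})$. By $\mathrm P_1$, $\mathrm P_2$ and $\mathrm S_2$, almost surely on $\mathcal E^c$ there is no stop in this range once $\epsilon$ is small.

*Range 2:* $\epsilon^{-1+\gamma}<k<\epsilon^{-1-\gamma}$. By part 1 of Lemma 3.1, for small $\epsilon$ a stop requires $|\beta(s)|\le\epsilon^{1-2\gamma}$ for some $s\in[\epsilon^{1+\gamma},\epsilon^{1-\gamma}]$. Rescale, and apply (3.3) with $a=1-5\gamma$ and $b=1-3\gamma$. The probability of this event tends to $2\gamma/(1-3\gamma)$.

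*Range 3:* $k\ge\epsilon^{-1-\gamma}$. By (3.1), scaling and (3.3),

$$\Pr(\tau'_\epsilon\le\epsilon^{-\alpha})\to1-\frac{2-\alpha}{1-\gamma}.$$

By part 3 of Lemma 3.1, the last two limits also hold under $\Pr^*$. Now let $\gamma\to0$. □

**4. The Separation Properties.** For $d=2$ the probability that $|\delta_k|=O(1/k)$ is about $1/k$, which just fails to be summable. The gain needed for $\mathrm S_2$ comes from the curvature of $\{F=0\}$.

Let $\mathcal L$ be the linear span of the differences of possible values of $V$, and let $\mathcal L_0=\mathcal L\cap\ker J$. Then $V-\mu\in\mathcal L$, and $\mathcal L_0$ has codimension $d$ in $\mathcal L$. We write $[0]$, $[0x]$, $[0xx]$ for the values of $V$ on the cycles that visit the listed states in order.

**Lemma 4.1** *If Assumption 2.2 holds and $n=3$, there is $u\in\mathcal L_0$ with $F''(\mu)[u,u]\ne0$.*

**Proof.** For $u\in\mathcal L_0$ we have $Z(u)=\lambda(u)T(\mu)$, with $\lambda$ linear. By (2.7),

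$$F_x(\mu+tu)=t^2\lambda(u)\,\frac{T_x(\mu)T_0(u)-T_0(\mu)T_x(u)}{I_x(\mu)T_0(\mu)}+O(t^3).$$

Let $\mathcal L_1$ be the set of $u\in\mathcal L$ for which $T(u)$ is a multiple of $T(\mu)$. We need $u\in\mathcal L_0$ with $\lambda(u)\neq0$ and $u\notin\mathcal L_1$. A vector space is not the union of two proper subspaces, so the two requirements may be met separately.

By Lemma 2.3, $Z$ maps $\mathcal L$ onto $\mathbb R^3$. Hence $\lambda$ is not identically zero.

The $T$-vectors of $[0],[01],[02]$ are $(1,0,0),(2,1,0),(2,0,1)$. They span $\mathbb R^3$, so $\mathcal L_1$ has codimension two in $\mathcal L$, as does $\mathcal L_0$. It remains to see that these subspaces differ. Choose $x$ with $h(x)\ne0$, and let $u=2[0x]-[0xx]-[0]\in\mathcal L$. Then $T(u)=0$, while $Z(u)$ has the single nonzero entry $-h(x)$. Thus $u\in\mathcal L_1\setminus\mathcal L_0$. □

**Lemma 4.2** *Suppose that either*

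1. *$d\ge3$ and $a_k=k^{-9/10}$, or*
2. *Assumption 2.2 holds, $n=3$, and $a_k=k^{-1-\gamma}$ with $0<\gamma\le1/2$.*

*Then there are a ball $\mathcal U$ centered at $\mu$ and $\theta>0$ such that, uniformly in $v\in\mathbb R^{3n}$,*

$$\Pr\big(\overline V_k+v\in\mathcal U,\ |F(\overline V_k+v)|\le a_k\big)\le Ck^{-1-\theta}. \tag{4.1}$$

**Proof.** Choose possible values $v_0,\dots,v_M$ of $V$ such that the vectors $e_i=v_i-v_0$ form a basis of $\mathcal L$ and $Je_1,\dots,Je_d$ are independent. We have $M\ge3$; in the second case this follows from Lemma 4.1.

Condition on the indices $j\le k$ with $V_j\notin\{v_0,\dots,v_M\}$, and on the values of those $V_j$. Then

$$k(\overline V_k+v)=s+\sum_{i=1}^MN_ie_i,$$

where $s$ is fixed and the $N_i$ are multinomial counts with fixed positive cell probabilities.

Except with exponentially small probability there are at least $ck$ trials. Each value of $(N_1,\dots,N_M)$ then has conditional probability at most $Ck^{-M/2}$. Except with probability $O(k^{-2})$, this vector lies in a cube of side $\ell=C\sqrt k\log k$ about its conditional mean.

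Suppose that, for any fixed $N_4,\dots,N_M$, at most $\mathcal N$ triples $(N_1,N_2,N_3)$ in the cube produce the event in (4.1). Then the probability of that event is at most

$$Ck^{-3/2}(\log k)^M\mathcal N+O(k^{-2}). \tag{4.2}$$

*Case 1.* If $\mathcal U$ is small, then $|F(y)-F(y')|\ge c|y-y'|$ whenever $y,y'\in\mathcal U$ and $y-y'$ is in the span of $e_1,e_2,e_3$. So the triples form a set of diameter $O(ka_k)$, and $\mathcal N\le Ck^{3/10}$. This suffices in (4.2).

*Case 2.* Let $\Pi$ be the projection of $\mathcal L$ onto $\mathcal L_0$ along $e_1,e_2$. By Lemma 4.1, the quadratic map $e\mapsto F''(\mu)[\Pi e,\Pi e]$ is nonzero at some $e_i$ or some $e_i+e_j$, with $i,j\ge3$ distinct. After a unimodular change of the basis $e_3,\dots,e_M$, which preserves (4.2), we may assume that it is nonzero at $e_3$.

Extend $e_1,\dots,e_M$ to a basis of $\mathbb R^{3n}$, with coordinates $y=(y_1,y_2,y')$. By the implicit function theorem, near $\mu$ the set $\{F=0\}$ is a smooth graph $(y_1,y_2)=\varphi(y')$, and

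$$|(y_1,y_2)-\varphi(y')|\le C|F(y)|. \tag{4.3}$$

Differentiate $F(\varphi(y'),y')=0$ twice with respect to $y_3$. At $\mu$ this gives

$$J\big(\partial_3^2\varphi_1\,e_1+\partial_3^2\varphi_2\,e_2\big)=-F''(\mu)[\Pi e_3,\Pi e_3]\ne0 .$$

So for small $\mathcal U$ one component, say $\varphi_1$, satisfies $c\le|\partial_3^2\varphi_1|\le C$ throughout.

By (4.3), for large $k$ the value of $N_3$ determines $N_1$ and $N_2$. Furthermore $\|\psi(N_3)\|\le Ck^{-\gamma}$, for a function $\psi$ with $c/k\le|\psi''|\le C/k$ on an interval of length at most $\ell$.

Van der Corput's estimate ([11], Theorem 2.2) bounds an exponential sum of length at most $\ell$, whose phase has second derivative of exact order $\lambda$, by $C(\ell\lambda^{1/2}+\lambda^{-1/2})$. Hence, summing over the integers $t$ in our interval,

$$\Big|\sum_te^{2\pi\mathrm i\,j\psi(t)}\Big|\le C\big(\ell\sqrt{j/k}+\sqrt{k/j}\big),\qquad j\ge1 .$$

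The indicator of $\|x\|\le1/(2H)$ is at most $(C/H)\sum_{|j|<H}(1-|j|/H)e^{2\pi\mathrm ijx}$, a multiple of the Fejér kernel. Taking $H=\lfloor ck^\gamma\rfloor$, we get

$$\mathcal N\le C\big(\ell/H+\ell\sqrt{H/k}+\sqrt{k/H}\big)\le Ck^{(1-\gamma)/2}\log k .$$

Substitution in (4.2) completes the proof. □

**Theorem 4.3** *Properties $\mathrm S_1$ and $\mathrm S_2$ hold. Moreover, if Assumption 2.2 holds and $n\ge3$, then $\Pr(\mathcal E)<1$.*

**Proof.** The first assertion follows from Lemma 4.2 with $v=0$, the strong law, and the Borel–Cantelli lemma.

For the second, put $S_k=k\overline V_k$. Let $\mathcal E_j$ be the event that $F(S_k+j[0])$ is defined and equal to zero for some $k\ge1$. The function $F$ is homogeneous of degree zero, and no test is made during an initial run of cycles $[0]$. Hence $\Pr(\mathcal E^c)\ge p_{00}^{\,j}\Pr(\mathcal E_j^c)$, and it suffices to find $j$ with $\Pr(\mathcal E_j)<1$.

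Let $\lambda=r(0)-g$. The random walk $Z(S_k)-\lambda T(S_k)$ has nonzero mean if $\lambda\neq0$, and has a covariance of rank $n\ge3$ if $\lambda=0$. It is transient in both cases. So the event $\mathcal G$ that it never returns to zero has positive probability.

The equation $F(S_k+j[0])=0$ says that

$$\frac{Z_x(S_k)}{T_x(S_k)}=\frac{Z_0(S_k)+j\lambda}{T_0(S_k)+j},\qquad x\ne0. \tag{4.4}$$

If this holds for two values of $j$, then $Z(S_k)=\lambda T(S_k)$. Thus on $\mathcal G$ it holds for at most one $j$ for each $k$.

Also, (4.4) requires $Z_1(S_k)T_2(S_k)=Z_2(S_k)T_1(S_k)$. By Lemma 2.3 and the central limit theorem, the probability $b_k$ of this equality tends to zero.

Finally, let $A$ be a large constant. For $j\le K$ and $k>AK$, the point $\overline V_k+j[0]/k$ lies in $\mathcal U$ except with probability exponentially small in $k$, so (4.1) applies. Altogether,

$$\frac1K\sum_{j=1}^K\Pr(\mathcal G\cap\mathcal E_j)\le\frac1K\sum_{k\le AK}b_k+C\sum_{k>AK}k^{-1-\theta}\to0\qquad(K\to\infty).$$

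Therefore $\Pr(\mathcal G\cap\mathcal E_j)<\Pr(\mathcal G)$ for some $j$. □

**5. The Two-State Case.** Let $n=2$ and let Assumption 2.2 hold. Write $p=p_{01}$, $q=p_{10}$ and $\pi_1=\pi(1)=p/(p+q)$.

Suppose that $i$ of the first $k$ cycles visit state $1$, and spend a total time $b$ there. Then $\xi_k=(k,i,b)$ is a random walk on $\mathbb Z^3$ with mean step $\nu=(1,p,p/q)$. From (2.1) and (2.2),

$$h(1)=\frac{r(1)-r(0)}{p+q},\qquad\hat h_k(1)=\frac{r(1)-r(0)}{i/k+i/b}.$$

Define

$$\Psi(k,i,b)=i/k+i/b-(p+q).$$

Then $\delta_k=0$ if and only if $\Psi(\xi_k)=0$. Near the mean, $|\delta_k|$ and $|\Psi(\xi_k)|$ are of the same order.

The steps of $(i,b)$ include $(0,0),(1,1),(1,2)$, whose differences generate $\mathbb Z^2$. The local limit theorem ([2], Theorem 22.1) therefore gives the following bounds for $z\in\mathbb Z^3$ with first coordinate $k\ge1$:

$$\Pr(\xi_k=z)\le\frac{C}{k+|z-k\nu|^2}, \tag{5.1}$$

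$$\Pr(\xi_k=z)\ge\frac{c(R)}k\quad\text{if }|z-k\nu|\le R\sqrt k\text{ and }k\ge k_0(R). \tag{5.2}$$

**Theorem 5.1** *The following are equivalent.*

1. *$\sup_\epsilon\tau_\epsilon<\infty$ almost surely.*
2. *Almost surely, $\hat h_k=h$ for infinitely many $k$.*
3. *$p+q$ is rational and (1.1) holds, with the convention $\log(1/0)=\infty$.*

**Proof.** If $s=p+q$ is irrational, then $\Psi(\xi_k)$ never vanishes and all three statements fail. Let $s$ be rational. By the Hewitt–Savage law, the event in statement 2 has probability zero or one.

*Step 1: statements 1 and 2 are equivalent.* By (2.5), 2 implies 1. Suppose that 2 fails, so that almost surely $\Psi(\xi_k)$ has finitely many zeros. By the central limit theorem, $\Pr(\Psi(\xi_k)<0)\to1/2$. Hence there is a finite sequence of cycles which ends with $\Psi<0$, and after which, with positive probability, there is no further zero.

Rearrange this sequence so that the cycles $[0]$ come first and the others follow in order of decreasing length. The endpoint is unchanged. Both $i/k$ and $i/b$ are now nondecreasing, so $\Psi<0$ wherever it is defined along the way. Thus $\Pr(\mathcal E)<1$.

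*Step 2: the integer zeros of $\Psi$.* Write $(k,b)=t(u,v)$ with $u,v$ coprime and positive, and put $N=u+v$. Then $\Psi=0$ means $i=stuv/N$. Since $uv$ is coprime to $N$, the admissible $t$ are the multiples of an integer $t_0$ with $cN\le t_0\le CN$. So the zeros are the points $jz_{v/N}$, $j\ge1$, with one generator for each reduced fraction $v/N\in(0,1)$. At such a point $t=jt_0$, and

$$k+b=tN,\qquad b-\frac{kp}q=\frac{t(v-N\pi_1)}{1-\pi_1},\qquad i-kp=\frac{su}N\,t(v-N\pi_1). \tag{5.3}$$

*Step 3: statement 2 implies 3.* The denominator in (5.1) is at least $c(k+b)$. By (5.3), the walk therefore visits $jz_{v/N}$ with probability at most

$$\frac{C}{N^2\big(j+j^2(v-N\pi_1)^2\big)} .$$

The sum over $j$ is at most $CN^{-2}\log(1+|v-N\pi_1|^{-2})$. Summing over $v$ gives at most $CN^{-2}\big(1+\log(1/\|N\pi_1\|)\big)$. If the series (1.1) converges, the expected number of zeros is finite.

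*Step 4: statement 3 implies 2.* If $\pi_1$ is rational, then $\xi_k-k\nu$ is a centered planar lattice walk with finite variance, and it vanishes infinitely often.

Otherwise let $v_l/N_l$ be the continued fraction convergents of $\pi_1$. They satisfy

$$\frac1{2N_{l+1}}<|v_l-N_l\pi_1|<\frac1{N_{l+1}}.$$

The terms of (1.1) with $\|N\pi_1\|\ge1/(2N)$ have a finite sum. By Legendre's theorem, every other term has $N=jN_l$ and $\|N\pi_1\|=j|v_l-N_l\pi_1|$ for some $j,l$. So (1.1) implies

$$\sum_l\frac{\log N_{l+1}}{N_l^2}=\infty. \tag{5.4}$$

Keep only large indices $l$ with $N_{l+1}\ge N_l^3$. The series (5.4) still diverges. For these $l$ and for $1\le j\le N_{l+1}$, let $A_{l,j}$ be the event that the walk visits $jz_{v_l/N_l}$. It concerns a time of order $jN_l^2$. By (5.1)–(5.3),

$$\frac c{jN_l^2}\le\Pr(A_{l,j})\le\frac C{jN_l^2}.$$

By (5.4), these probabilities have an infinite sum.

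For $j<j'$ the Markov property gives

$$\Pr(A_{l,j}\cap A_{l,j'})=\Pr(A_{l,j})\Pr(A_{l,j'-j}).$$

For $l<l'$, the time of $A_{l,j}$ is $O(N_{l+1}^{5/3})$, while that of $A_{l',j'}$ is at least $cN_{l+1}^2$. The first is thus less than half of the second, and (5.1) gives

$$\Pr(A_{l,j}\cap A_{l',j'})\le C\Pr(A_{l,j})\Pr(A_{l',j'}).$$

Let $H$ count the events with $l\le l_0$ that occur. Then $EH^2\le EH+C(EH)^2$, and $EH\to\infty$ as $l_0\to\infty$. By the Paley–Zygmund inequality there are infinitely many zeros with positive probability, and so with probability one. □

As an illustration take $q=1-p$, so that successive states are independent. The running time is almost surely bounded in $\epsilon$ if $p$ is rational. With positive probability it is unbounded if $p=1/\sqrt2$. It is almost surely bounded again for the irrational number $p=\sum_j1/a_j$, where $a_1=2$ and $a_{j+1}=2^{a_j^2}$.

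For typical $(p,q)$ we need lattice points close to the cone $\Psi=0$. Let $e=(0,q^2,p+q)$ and $e'=(0,0,1)$. The tangent plane of the cone at $\nu$ is spanned by $\nu$ and $e$, and $e'$ is transversal to it.

**Lemma 5.2** *Let $0<\gamma<1/2$. For almost every $(p,q)$ and all large $K$, every translate of*

$$\mathcal B_K=\{t\nu+ue+ye':\ |t|\le K^{1/2},\ |u|\le1,\ |y|\le K^{-1/2+\gamma}\}$$

*contains a point of $\mathbb Z^3$.*

**Proof.** We use Khinchine's flatness theorem ([1], Section VII.8). There is an absolute constant $w$ such that, on any convex body in $\mathbb R^3$ without integer points, some nonzero integer linear form varies by at most $w$. If a translate of $\mathcal B_K$ has no integer point, then some $z\in\mathbb Z^3\setminus\{0\}$ satisfies

$$K^{1/2}|z\cdot\nu|+|z\cdot e|+K^{-1/2+\gamma}|z_3|\le w. \tag{5.5}$$

Fix $\alpha=(p+q)/q^2$, so that $p=\alpha q^2-q$, and let $q$ vary in a compact interval of admissible values. The condition $|z\cdot e|\le w$ gives $z_2=-\alpha z_3+O(1)$, which leaves boundedly many $z_2$ for each $z_3$. For these,

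$$\frac{d}{dq}\Big(z_2p+z_3\frac pq\Big)=z_2(2\alpha q-1)+z_3\alpha=-\frac{2\alpha p}q\,z_3+O(1).$$

So for large $|z_3|$ the set of $q$ with $\|z_2p+z_3p/q\|<|z_3|^{-1-\gamma}$ has measure $O(|z_3|^{-1-\gamma})$, which is summable. Also, $1,p,p/q$ are rationally independent for almost every $(p,q)$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $(p,q)$ there is $c>0$ such that

$$|z\cdot\nu|\ge c(1+|z_3|)^{-1-\gamma}\quad\text{whenever }z\ne0,\ |z\cdot e|\le w .$$

Now (5.5) gives $|z_3|\le wK^{1/2-\gamma}$, and hence $K^{1/2}|z\cdot\nu|\ge cK^{\gamma/2}$. For large $K$ this contradicts (5.5). □

**Theorem 5.3** *For almost every $(p,q)\in(0,1)^2$,*

$$\frac{\log\tau_\epsilon}{\log(1/\epsilon)}\to\frac23\quad\text{in probability as }\epsilon\to0 .$$

**Proof.** Fix a rational $\gamma\in(0,1/2)$.

*Lower bound.* Let $A_k$ be the event that $|\Psi(\xi_k)|\le k^{-3/2-\gamma}$ and that $(i/k,i/b)$ is within $k^{-1/2}\log k$ of $(p,q)$. We integrate $\Pr(A_k)$ over a compact set of parameters.

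There are $O(k^2)$ relevant pairs $(i,b)$. Each has probability $O(1/k)$, uniformly on the compact set, by the multinomial conditioning of Lemma 4.2 applied to $[0],[01],[011]$. Each belongs to $A_k$ only for a set of $(p,q)$ of area $O(k^{-2-\gamma}\log k)$. The integral is thus $O(k^{-1-\gamma}\log k)$, which is summable.

The second condition in $A_k$ holds eventually, by the law of the iterated logarithm. So for almost every $(p,q)$, almost surely $|\Psi(\xi_k)|>k^{-3/2-\gamma}$ for all large $k$. We may assume that $p+q$ is irrational, so that $\tau_\epsilon\to\infty$. By $\mathrm P_2$, $\tau_\epsilon\ge c\epsilon^{-1/(3/2+\gamma)}$ for small $\epsilon$.

*Upper bound.* We construct about $K$ lattice points near the cone, and show that the walk visits one of them between times $K$ and $4K$ with probability bounded below.

In the coordinates $t\nu+ue+ye'$, near the ray through $\nu$ the cone has the equation $y=t\varphi(u/t)$, with $\varphi$ smooth and $\varphi(0)=\varphi'(0)=0$. For $K\le t\le4K$ and $u=O(\sqrt K)$, this function $y$ satisfies

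$$y=O(1),\qquad\partial_ty=O(K^{-1}),\qquad\partial_uy=O(K^{-1/2}). \tag{5.6}$$

For integers $1\le a,j\le\sqrt K/2$, center a translate of $\mathcal B_K$ at the point of the cone with $t=2K+3a\sqrt K$ and $u=3j$. These translates are disjoint. By Lemma 5.2, each contains a lattice point $z_{a,j}$. By (5.6), this point is within $O(K^{-1/2+\gamma})$ of the cone, and so

$$|\Psi(z_{a,j})|\le CK^{-3/2+\gamma}. \tag{5.7}$$

Call $K$ *good* if $|\xi_K-K\nu|\le R\sqrt K$. Condition on a history up to time $K$ for which $K$ is good, and let $H$ be the number of points $z_{a,j}$ that the walk visits. By (5.2), $EH\ge c(R)$ for large $K$.

By (5.1), after a visit to $z_{a,j}$ the expected number of further visits is at most

$$\sum_{(a',j')\ne(a,j)}\frac{C}{|a-a'|\sqrt K+(j-j')^2}\le C+C\sum_{1\le l\le\sqrt K}\big(l\sqrt K\big)^{-1/2}\le C .$$

Thus $EH^2\le C\,EH$. The conditional probability that $H>0$ is therefore at least some $c_1(R)>0$.

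Now let $K$ run through the powers of $4$ in $[\epsilon^{-2/3-\gamma},\ \epsilon^{-2/3-2\gamma}/4]$. Their number $M$ tends to infinity. For all of them the bound (5.7) is $o(\epsilon)$, because $(2/3+\gamma)(3/2-\gamma)>1$. So by $\mathrm P_2$, a visit to any of the points gives $D_k<\epsilon$.

By the inequalities of Chebyshev and Markov, the probability that fewer than $M/2$ of these $K$ are good is at most $C/R^2$. Conditioning successively at the good ones, we obtain

$$\Pr(\tau_\epsilon>\epsilon^{-2/3-2\gamma})\le C/R^2+(1-c_1(R))^{M/2}.$$

Let $\epsilon\to0$ and then $R\to\infty$. Since $\gamma$ is arbitrarily small, the two bounds prove the theorem. □

**Remark 5.4** Theorem 3.2 bears on the parallel scheme proposed in [4], in which $N$ processors send their cycles to one collector. Pooling divides the number of cycles per processor by $N$. Since the bounds hold on every path, it is equally valid to let each processor test only its own cycles, and to stop when the first one succeeds.

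Suppose that $d\ge3$ and $\Pr(\mathcal E)=0$. The limit $Q/|Y|_\Sigma^2$ is less than $t$ with probability of order $t^{(d-2)/2}$ as $t\to0$. So if $\epsilon\to0$ and then $N\to\infty$, the second scheme divides the number of cycles per processor by a factor of order $N^{2/(d-2)}$. Pooling is better for $d\ge5$, and the two schemes are of the same order for $d=4$. For $d=3$, processors that share no samples achieve a speedup of order $N^2$.
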